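# COMPUTING THE EFFECTIVE HAMILTONIAN IS PSPACE-COMPLETE IN THREE OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds are proved for the cost of homogenizing a convex Hamilton–Jacobi equation by any algorithm. For $H=|p|^2/2+V(x)$, with $V$ a trigonometric polynomial in a fixed number $n\ge3$ of variables, computing a prescribed number of digits of the effective Hamiltonian is PSPACE-complete. Under the strong exponential time hypothesis, accuracy $\epsilon$ cannot be reached in worst-case time $\epsilon^{-\gamma}$ with $\gamma<n/2-1$, however many derivatives of $V$ are bounded. With two bounded derivatives, the exponent $n/2+2$ is attained up to logarithms. Finally, a single uniformly convex Hamiltonian on the ten dimensional torus, with trigonometric polynomial coefficients, is constructed for which evaluating $\bar H$ is PSPACE-complete and the equation $\bar H(P)=|P|^2/2$ is undecidable for rational $P$.

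**Key words.** effective Hamiltonian, cell problem, Aubry–Mather theory, computational complexity

**AMS subject classifications.** 35F21, 37J51, 65Y20, 68Q17

## 1. Introduction.

Consider a Hamiltonian $H(p,x)$ that is convex and coercive in $p$ and periodic in $x\in\mathbb R^n$. To each $P\in\mathbb R^n$ there corresponds exactly one number $\bar H(P)$, the *effective Hamiltonian*, for which

$$H(P+Du,x)=\bar H(P) \tag{HB}$$

has a periodic viscosity solution [LPV88]. This paper is about the cost of computing that number.

The solution $u$ usually has kinks, which makes it hard to approximate. Gomes and Oberman [GO04] proposed to bypass $u$ by discretizing the formula

$$\bar H(P)=\inf_{\phi\in C^1(\mathbb T^n)}\max_x H(P+D\phi,x) \tag{1}$$

of [CIPP98]. On a mesh of size $h$ they obtained an error $O(h^{1/2})$, and $O(h)$ when $u$ is $C^2$. Further schemes and estimates appear in [CCG08, ACC08, LYZ11, BFZ16]. The recent scheme of [CM26] has error $O(\Delta t+h/\Delta t)$.

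These estimates are of low order even for analytic $H$. One might hope that this is a defect of the methods. Only a number is wanted, and other numbers attached to analytic functions, such as maxima and integrals, can be computed in time polynomial in the number of digits [KMRZ15].

We show that in three or more dimensions the difficulty lies in the number itself. Our Hamiltonians have the form

$$H(p,x)=\tfrac12|p|^2+b(x)\cdot p+V(x), \tag{2}$$

where $b$ and $V$ are trigonometric polynomials with rational coefficients. There are three main results.

1. For each fixed $n\ge3$, computing $m$ digits of $\bar H(P)$ is PSPACE-complete, even for $b=0$ and $P=e_1$ (Theorem 3.6).
2. Assume the strong exponential time hypothesis (SETH), and fix $n\ge3$ and any $r$. For $b=0$, $\|V\|_{C^r}\le1$, and $|P|\le1$, no algorithm reaches accuracy $\epsilon$ in time $\epsilon^{-\gamma}$, times a polynomial in the input size, if $\gamma<n/2-1$ (Theorem 3.7). The coefficient $1/2$ of $n$ is optimal for $r\ge2$ (Proposition 2.3).
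3. There is one fixed Hamiltonian (2) on $\mathbb T^{10}$ for which the problem is PSPACE-complete with $P$ and $m$ as the only inputs. For this Hamiltonian, no algorithm decides whether $\bar H(P)=|P|^2/2$ for rational $P$ (Theorem 4.3 and Corollary 4.4).

These are worst-case statements. We leave open the case $n=2$, which includes the dimension of the examples in [GO04], and the exact exponent between $n/2-1$ and $n/2+2$.

The closest hardness results that we know concern polyhedral media in three dimensions. Shortest paths among obstacles are NP-hard [CR87], and fastest paths through piecewise constant flows are PSPACE-hard [RS04]. Those media have perfectly sharp interfaces, whereas a trigonometric polynomial of polynomial degree resolves only polynomially small scales. For smooth potentials given by programs, even $\bar H(0)=\max V$ is NP-hard [Fri84], but that source of hardness is absent for our inputs. Computability of maximal ergodic averages is studied in [GH26].

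Several ingredients are borrowed. The Lagrangians $\frac12|v-b|^2$ are Mañé's [Mn92]. Storing a number in the transverse position of a path goes back at least to [CR87]. Coding a machine by affine maps follows Moore [Moo91]; see [Tao17, CMPP21] for flows that simulate machines and [AB01] for the relation between noise and space.

Simulating a machine along an orbit is not enough here, because $\bar H$ is determined by a competition among *all* curves. Our constructions squeeze one coordinate until it can be changed almost for free, while the memory remains expensive to change. A small reward is paid for each accepting computation. When there is none, an explicit test function in (1) bounds what any curve can gain.

Throughout, $n$ is fixed. A trigonometric polynomial is given by listing all its coefficients up to its degree, the vector $P$ is rational, and $s$ is the number of bits of the input. *Computing $m$ digits* means computing with error at most $2^{-m}$, with $m$ written in unary. Such a task is *PSPACE-complete* if it can be done in polynomial space and every language in PSPACE can be decided in polynomial time with one call to it.

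### 1.1. Applications.

In *numerical homogenization*, the second result is an order barrier. Suppose that a scheme uses $h^{-n}$ operations, up to logarithms and with logarithmic precision. Suppose also that its error is $O(h^q)$ uniformly for $\|V\|_{C^r}\le1$ and $|P|\le1$. Then SETH forces

$$q\le\frac{2n}{n-2}.$$

In particular, no such scheme has order greater than two in all dimensions.

In *variational methods* based on (1), one might try adaptive or nonlinear families of test functions. Unless the polynomial hierarchy collapses, no efficiently evaluable family gives $m$ digits with polynomially many bits for $n\ge3$, even if the optimization is free (Corollary 3.8).

In *front propagation*, the same lower bounds hold for the effective speed of a front with normal velocity $c(x)$, where $c$ lies between two fixed positive constants (Corollary 3.9).

In *Aubry–Mather theory*, $\bar H$ is Mather's $\alpha$-function. For the pendulum it is given by a quadrature [GO04, section 4]. The third result shows that the $\alpha$-function of a single analytic Tonelli Hamiltonian can encode the halting problem.

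## 2. Representation and approximation of the effective Hamiltonian.

### 2.1. Representation formulas.

We obtain upper bounds for $\bar H$ from test functions and lower bounds from closed curves.

**PROPOSITION 2.1** (from Contreras, Iturriaga, Paternain, Paternain [CIPP98]). *Let $H$ have the form* (2) *with smooth periodic $b$ and $V$. Then* (1) *holds, and*

$$\bar H(P)=\sup_\gamma\frac1T\int_0^T\Big(P\cdot\dot\gamma-\tfrac12|\dot\gamma-b(\gamma)|^2+V(\gamma)\Big), \tag{3}$$

*where $\gamma:[0,T]\to\mathbb T^n$ ranges over closed Lipschitz curves of all periods $T$.*

We shall use three elementary facts.

- Changing $V$ by at most $\epsilon$ changes $\bar H$ by at most $\epsilon$.
- The Hamiltonian $H(p,Lx)$ has the same effective Hamiltonian as $H$, since $u(Lx)/L$ solves its cell problem.
- If $b=0$, replacing $(V,P)$ by $(\sigma^2V,\sigma P)$ multiplies the value by $\sigma^2$.

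### 2.2. Approximation.

The next two propositions give the upper bounds. In sections 2 and 3, the positive constants $c$ and $C$ depend only on $n$.

**PROPOSITION 2.2.** *For the Hamiltonians* (2), *$m$ digits of $\bar H(P)$ can be computed in space polynomial in $s+m$.*

*Proof.* Let $A\le2^{O(s)}$ be a positive integer bounding $|P|$, $\|b\|_{C^1}$, and $\|V\|_{C^1}$. Let $R_T$ be the maximum of the integral in (3) over curves on $[0,T]$ with free endpoints. A solution of (HB) has Lipschitz constant at most $CA$, so the Lax–Oleinik formula gives

$$|R_T-T\bar H(P)|\le CA.$$

A maximizer solves Hamilton's equations with initial momentum $P$. Conservation of energy gives $|\dot\gamma|\le CA$, and hence $|\ddot\gamma|\le CA^2$.

Take $T$ and $1/h$ to be integers. Restrict to polygonal curves with time step $h$, vertices in $h^2\mathbb Z^n$, and speed at most $CA$. Replace the integral by a Riemann sum, with the integrand evaluated to accuracy $h$. This changes $R_T$ by at most $CA^3hT$. Thus $T$ and $1/h$ of size $2^{O(s+m)}$ suffice.

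A nondeterministic machine can certify that some such sum exceeds a given number by guessing the vertices one at a time. It stores two vertices, a counter, and the running sum. Savitch's theorem, NPSPACE $=$ PSPACE [Sav70], and bisection finish the proof. □

**PROPOSITION 2.3.** *If $b=0$, $\|V\|_{C^2}\le1$, and $|P|\le1$, then $\bar H(P)$ can be computed with error $\epsilon$ in time $\epsilon^{-n/2-2}(s+\log\epsilon^{-1})^{O(1)}$.*

*Proof.* 1. Let $N\approx\epsilon^{-1/2}$, and let $\mathcal G$ be the uniform grid with $2N+1$ points per direction. Define $\bar H_N$ by (1), with the maximum taken over $\mathcal G$ and with $\phi$ a trigonometric polynomial of degree at most $N$ in each variable.

Let $J\ge0$ be a product of Jackson kernels of degree at most $N$, so that $\int J=1$ and $|J*V-V|\le CN^{-2}$. Taking $\phi=J*u$ and using Jensen's inequality gives $\bar H_N\le\bar H+CN^{-2}$.

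Conversely, average $H(P+D\phi(y),y)$ over $y\in\mathcal G$ with weights $J(x-y)/|\mathcal G|$. The grid integrates exactly up to degree $2N$. Hence the weights sum to one, $D\phi$ averages to $D(J*\phi)(x)$, and $V$ averages to

$$J*J*V(x)+O(N^{-2})=V(x)+O(N^{-2}).$$

Jensen's inequality and (1) give $\bar H\le\bar H_N+CN^{-2}$.

2. Identify a vector field $q$ on $\mathcal G$ with its trigonometric interpolant. This increases the maximum norm by a factor at most $C\log^nN$. The projection onto gradients is

$$\Pi q=-\int_0^\infty D\operatorname{div}e^{t\Delta}q\,dt.$$

By Bernstein's inequality and the heat kernel bounds, the integrand is at most $C\min(N^2,t^{-1}e^{-t})\|q\|_\infty$. So $\Pi$ has norm at most $C\log^{n+1}N$ on $\ell^\infty(\mathcal G)$.

3. For $|\lambda|\le2$, the grid fields with $H(P+q(x),x)\le\lambda$ form a product of bounded balls, possibly empty. We have $\bar H_N\le\lambda$ exactly when this product contains a solution of $q-\Pi q=0$.

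The multiplicative weights method [AHK12, section 3.3] treats $M$ linear constraints whose residuals are bounded by $\varrho$ on a convex set. After $O(\varrho^2\epsilon^{-2}\log M)$ approximate linear optimizations over the set, it either proves infeasibility or satisfies every constraint within $\epsilon$.

Here $\varrho\le C\log^{n+1}N$, and each iteration needs only fast Fourier transforms and pointwise operations with $O(\log N)$ bits. The outcome is either $\bar H_N>\lambda$ or, using the gradient field $\Pi q$, the bound $\bar H_N\le\lambda+C\epsilon$. Bisection in $\lambda$ gives the result. □

## 3. Mechanical Hamiltonians.

In this section $b=0$, $n\ge3$, $k=n-2$, and $\mathbb T=\mathbb R/\mathbb Z$. Both lower bounds come from one reduction.

### 3.1. Addition systems.

An *addition system* consists of a target $v_*\in\mathbb Z^k$ and $K\ge1$ moves $(I_i,a_i)$. Here $a_i\in\mathbb Z^k$, and $I_i=[\alpha_i,\beta_i]$ is a nonempty interval with integer endpoints. Move $i$ leads from $v$ to $v+a_i$ and is allowed when $v_1\in I_i$. Let $\mathcal R$ be the set of points reachable from $0$.

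The system comes with positive integers $B$ and $M$, written in binary like the other data, such that:

- $\mathcal R$, $v_*$, and the $a_i$ lie in $[-B,B]^k$, and $I_i\subset[-B,B]$;
- if $v_*\in\mathcal R$, then $v_*$ is reached in fewer than $M$ moves.

We recall two hard problems. A *bounded one-counter automaton* has states $(l,j)$, where $l$ is one of finitely many locations and $0\le j\le j_{\max}$. A transition changes one given location to another and adds a given integer to $j$. It is allowed when $j$ lies in a given interval and the result lies in $[0,j_{\max}]$. All numbers are in binary.

**PROPOSITION 3.1** (from Fearnley, Jurdziński [FJ15]). *Deciding whether a bounded one-counter automaton can reach a given state from $(0,0)$ is PSPACE-complete.*

The *subset sum* problem asks whether some subfamily of $N$ given positive integers sums to $T$. SETH [IP01] asserts that for each $\eta>0$ there is a clause width for which satisfiability in $N$ variables cannot be decided in time $O(2^{(1-\eta)N})$.

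**PROPOSITION 3.2** (from Abboud, Bringmann, Hermelin, Shabtay [ABHS22]). *Assume SETH. For every $\eta>0$ there is $\eta'>0$ such that subset sum cannot be solved in time $O(T^{1-\eta}2^{\eta'N})$.*

### 3.2. Construction of the potential.

Fix an addition system, and add a *reset* move $a_0=-v_*$, to be used only at $v_*$. Put

$$\rho=\frac1{40(K+1)},\qquad\delta=\frac\rho B.$$

Write $x=(t,y,z)\in\mathbb R\times\mathbb T\times\mathbb T^k$, with $y$ and the components of $z$ represented in $[-\frac12,\frac12)$. The coordinate $t$ is a clock, $y$ selects a move, and $z$ stores $\delta v$.

*The moves.* For $0\le i\le K$ let

$$Q_i(r)=\{(y,z):|y-8i\rho|\le r\rho,\ |z|_\infty\le r\rho\}.$$

The cubes $Q_i(4)$ have disjoint interiors and lie in $\{|y|<1/4\}$.

Let $E(r)=e^{-1/r}$ for $r>0$ and $E(r)=0$ otherwise. Products of rescaled copies of the cutoff $E(4-r^2)/(E(4-r^2)+E(r^2-1))$ give functions $\theta_i$ and $\tilde\theta_i$ with values in $[0,1]$. The first equals $1$ on $Q_i(1)$ and $0$ off $Q_i(2)$. The second equals $1$ on $Q_i(2)$ and $0$ off $Q_i(4)$. Set

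$$A(y,z)=\delta\sum_{i=0}^K\tilde\theta_i(y,z)\,a_i,\qquad g_0=A\cdot z.$$

Then $A$ and $g_0$ are bounded by $C$ in $C^1$, and $Dg_0=(0,\delta a_i)$ on $Q_i(2)$. The conditions for using the moves are expressed by

$$F_0(y,z)=z-\delta v_*,\qquad F_i(y,z)=z_1-\delta\alpha_i-\delta(\beta_i-\alpha_i)\sin^2\frac{\pi y}\rho\quad(i\ge1).$$

For $i\ge1$ we have $|F_i|\ge\operatorname{dist}(z_1,\delta I_i)$. If $z_1\in\delta I_i$, then $F_i(y,z)=0$ for some $y$ with $|y-8i\rho|\le\rho$.

*The layers.* Let $\ell\ge1$ and $L=2\ell+2$. The potential will have period $L$ in $t$, and layer $j$ is the region $j\le t\le j+1$. Having defined $g_0$, put

$$g_1=\dots=g_\ell=\frac{\cos2\pi y}{4\pi^2},\qquad g_{\ell+1}=0,\qquad g_{\ell+2}=\dots=g_{2\ell+1}=-g_1.$$

The time-one map of the vector field $Dg_1$ fixes $z$ and divides $\tan\pi y$ by $e$.

We need one function whose gradient lines perform these flows in succession. Let

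$$\chi(t)=\frac{\sin^2\pi t}{\kappa\cosh(\cot\pi t)},\qquad\Theta(t)=\int_0^t\chi,$$

where $\chi=0$ at the integers and $\kappa$ is chosen so that $\Theta(1)=1$. Let $\Phi(r,\cdot)$ be the time-$r$ map of $\dot t=\chi(t)$. It fixes the integers, and between them it is given by

$$\sinh\cot\pi\Phi(r,t)=\sinh\cot\pi t-\pi r/\kappa. \tag{4}$$

In layer $j$ define $S(t,y,z)=\Phi(g_j(y,z),t)$, and extend $S-t$ periodically. Every one dimensional flow satisfies $\Phi_r=\chi(t)\Phi_t$. Therefore

$$DS=S_t\,\big(1,\ \chi(t)Dg_j\big),\qquad c\le S_t\le C. \tag{5}$$

Thus a gradient line of $S$ crosses layer $j$ in time at most $C$, and applies to $(y,z)$ exactly the time-one map of $Dg_j$.

*The potential.* In layer $0$ define the penalty

$$w=1-\sum_{i=0}^K\theta_i+\sum_{i=0}^K\theta_i\,\big|F_i(y,z-\Theta(t)\delta a_i)\big|^2\ge0.$$

Given a reward $0<\tau\le1$, set

$$V=-\tfrac12|DS|^2+U,\qquad U=\begin{cases}S_t\,\chi\,(\tau\theta_0-w)&\text{in layer }0,\\0&\text{in the other layers.}\end{cases} \tag{6}$$

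**LEMMA 3.3.** *The functions $S$ and $V$ are smooth, and $|D^\alpha V|\le C(C/\rho)^{|\alpha|}(\alpha!)^2$ for every multi-index $\alpha$.*

*Proof.* Suppose that $t$ is at a small distance $d>0$ from an integer. On the complex disc of radius $d/4$ about $t$ we have $|\chi|\le Ce^{-c/d}$. For bounded complex $r$, the function $\Phi(r,t)-t$ is therefore holomorphic and $O(e^{-c/d})$ on the disc of radius $d/8$.

Cauchy's estimates and the inequality $d^{-j}e^{-c/d}\le C^jj!$ show that $\chi$ and $\Phi-t$ are flat at the integers and belong to the Gevrey class of order two. Away from the integers they are analytic. In the variables $(t,y/\rho,z/\rho)$, all other ingredients of (5) and (6) satisfy Gevrey bounds of order two with constants depending only on $n$. Such bounds are preserved by products and compositions. □

### 3.3. Estimates for the effective Hamiltonian.

**LEMMA 3.4.** *There is an integer $C_0=C_0(n)$ such that, if $4M\le4^\ell\tau$, the potential* (6) *satisfies*

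$$\bar H(e_1)\ge\frac\tau{C_0ML}\quad\text{if }v_*\in\mathcal R,\qquad\bar H(e_1)\le\frac{C_0\tau^2}{\delta^2}\quad\text{if }v_*\notin\mathcal R.$$

*Proof.* 1. Suppose $v_*\in\mathcal R$. Since $S-t$ is periodic, the integral in (3) over a closed curve equals

$$\int_0^T\Big(U(\gamma)-\tfrac12|\dot\gamma-DS(\gamma)|^2\Big). \tag{7}$$

A shortest run to $v_*$, followed by the reset, is a cycle of at most $M$ moves. We spend one period in $t$ on each move.

To perform move $i$ from $v$, enter layer $0$ at a point $(y,\delta v)\in Q_i(1)$ with $F_i(y,\delta v)=0$, and follow $DS$. By (5), $y$ is constant and $z=\delta(v+\Theta a_i)$. The curve stays in $Q_i(1)$, because $v$ and $v+a_i$ lie in $[-B,B]^k$. Hence $w=0$. Since $\dot t=S_t$, the contribution to (7) is $\tau$ for the reset and $0$ for the other moves.

Continue along $DS$ through the next $\ell$ layers, after which $|y|\le e^{-\ell}$. The value of $y$ required for the next move, traced backward through the last $\ell$ layers, also satisfies $|y|\le e^{-\ell}$. In layer $\ell+1$, where $DS=e_1$, join these two values by a straight segment with $\dot t=1$. This costs at most $2e^{-2\ell}$ and leaves $z$ unchanged.

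The resulting curve is closed and has period at most $CML$. The integral (7) is at least $\tau-2Me^{-2\ell}\ge\tau/2$. This proves the first bound.

2. Suppose $v_*\notin\mathcal R$. Choose a smooth $\zeta\ge0$ supported in $(-\frac12,\frac12)^k$ with $\zeta(0)=1$. Define, and extend periodically,

$$f(z)=\sum_{v\in\mathcal R}\zeta(z/\delta-v).$$

Then $|Df|\le C/\delta$, $f(0)=1$, and $f(\delta v_*)=0$.

If $f(z)>0$ and $z_1\in\delta I_i$, then the lattice point nearest to $z/\delta$ is reachable and allows move $i$. Hence $f(z)\le f(z+\delta a_i)$ whenever $z_1\in\delta I_i$. By the bound on $Df$,

$$\begin{aligned}f(z)-f(z+\delta a_i)&\le C\delta^{-1}|F_i(y,z)|\qquad(i\ge1),\\1+f(z)-f(z+\delta a_0)&\le C\delta^{-1}|F_0(y,z)|.\end{aligned} \tag{8}$$

In layer $0$ put

$$\Psi=-(1-\Theta)f(z-\Theta A)-\Theta f\big(z+(1-\Theta)A\big),$$

and in the other layers put $\Psi=-f(z)$. This function is smooth and periodic, with $|D\Psi|\le C/\delta$ and $|\Psi_t|\le C\chi/\delta$. Outside layer $0$ we have $DS\cdot D\Psi=0$. We claim that in layer $0$

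$$DS\cdot D\Psi+S_t\chi\theta_0\le C\delta^{-1}S_t\chi\sqrt w. \tag{9}$$

Off the cubes $Q_i(2)$ we have $w=1$, and (9) follows from (5). On $Q_i(2)$, the point $z^-=z-\Theta\delta a_i$ is constant along $DS$, so

$$DS\cdot D\Psi=S_t\chi\,\big(f(z^-)-f(z^-+\delta a_i)\big).$$

There $|F_i(y,z^-)|\le C$, so $w\ge c|F_i(y,z^-)|^2$. Now (9) follows from (8).

Take $\phi=S-t+\tau\Psi$ in (1). Then

$$H(e_1+D\phi,x)=\tfrac12\tau^2|D\Psi|^2+\tau DS\cdot D\Psi+U\le C\tau^2/\delta^2,$$

by (9) and the inequality $a\sqrt w-w\le a^2/4$. □

The first bound is linear in $\tau$ and the second is quadratic, so a small reward separates the two cases.

**PROPOSITION 3.5.** *Fix an integer $G\ge4$. From an addition system one can compute in polynomial time a trigonometric polynomial $V$ on $\mathbb T^n$ with $-C\le V\le-c$, and a rational $\epsilon>0$ with*

$$\epsilon^{-1}=O_{n,G}\big((KBM)^2\log^2(2KBM)\big), \tag{10}$$

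*such that $\bar H(e_1)\ge G\epsilon$ if $v_*\in\mathcal R$, and $\bar H(e_1)\le\epsilon$ otherwise.*

*Proof.* Set

$$\tau=\frac{\delta^2}{3GC_0^2ML},\qquad\epsilon=\frac{2C_0\tau^2}{\delta^2},$$

and take the least $\ell\ge1$ with $4M\le4^\ell\tau$. Then $L=O(\log(2KBM))$ and (10) holds. The two bounds of Lemma 3.4 become $3G\epsilon/2$ and $\epsilon/2$.

It remains to approximate the $\mathbb Z^n$-periodic function $V(Lx)$ within $\epsilon/2$. By (5) and (6), any such approximation lies between $-C$ and $-c$, provided $C_0$ was taken large enough.

By Lemma 3.3, the Fourier coefficient at frequency $\nu$ is at most $C\exp(-c\sqrt{|\nu|\rho/L})$. Trigonometric interpolation of degree

$$D=\big\lceil C(L/\rho)\log^2(L/(\rho\epsilon))\big\rceil$$

therefore has error at most $\epsilon/4$. This degree is polynomial in the size of the system.

The values at the nodes can be computed to polynomially many digits in polynomial time. Indeed, $\kappa$ and $\Theta$ are obtained by interpolating $\kappa\chi$ in the same way and integrating. The remaining quantities are elementary functions of these, by (4) and the identity $S_t=\chi(S)/\chi(t)$. At a node, either $t$ is an integer and $V=-1/2$, or $\chi(t)\ge e^{-CD}$. Rounding the coefficients of the interpolant completes the construction. □

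### 3.4. Lower bounds.

**THEOREM 3.6.** *Fix $n\ge3$. For $H=\frac12|p|^2+V(x)$, with $V$ a trigonometric polynomial on $\mathbb T^n$ with rational coefficients, computing $m$ digits of $\bar H(e_1)$ is PSPACE-complete.*

*Proof.* The upper bound is Proposition 2.2. Given a bounded one-counter automaton, code its state $(l,j)$ by $(l(j_{\max}+1)+j)e_1\in\mathbb Z^k$. Each usable transition becomes a move, and we may take $B=M$ equal to the number of states.

Apply Proposition 3.5 with $G=4$. An approximation of $\bar H(e_1)$ within $\epsilon$ decides reachability, and $\log\epsilon^{-1}$ is polynomial by (10). The theorem follows from Proposition 3.1. □

**THEOREM 3.7.** *Assume SETH. Fix $n\ge3$, an integer $r\ge0$, and $0\le\gamma<n/2-1$. No algorithm computes $\bar H(P)$ with error $\epsilon$ in time $\epsilon^{-\gamma}s^{O(1)}$ for all $H=\frac12|p|^2+V(x)$ and $|P|\le1$, where $V$ is a trigonometric polynomial with $\|V\|_{C^r}\le1$.*

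*Proof.* Take an instance of subset sum with $N$ items, each at most the target $T$. Let $R$ be the least integer with $R^k>T$. Write the items and $T$ as vectors of $k$ digits in base $R$, least significant first. To the $N$ item vectors add $N$ copies of each carry vector $e_{j+1}-Re_j$, $1\le j<k$.

This gives vectors $d_1,\dots,d_{N'}$, with $N'=kN$, whose entries are bounded by $R$. Carry vectors represent the number zero, and adding $N$ numbers produces carries at most $N$. So the instance is solvable exactly when some subfamily of the $d_j$ sums to the digit vector $d_*$ of $T$.

Put $Y=3N'R$. For $1\le j\le N'$ introduce two moves, with vectors $Ye_1$ and $Ye_1+d_j$, and with the common interval

$$[(j-1)Y-N'R,\ (j-1)Y+N'R].$$

After $j-1$ moves, exactly these two are allowed. Thus $v_*=N'Ye_1+d_*$ is reachable exactly when the instance is solvable. We may take $K=2N'$, $M=N'+1$, and $B=(N'+1)Y$.

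Proposition 3.5 yields a potential of degree $D$ and size polynomial in $N+\log T$, with

$$\epsilon^{-1}\le T^{2/k}(N+\log T)^{O(1)}.$$

Bernstein's inequality gives $\|V\|_{C^r}=O(D^r)$. Replace $(V,e_1,\epsilon)$ by $(\sigma^2V,\sigma e_1,\sigma^2\epsilon)$, where $1/\sigma$ is a suitable polynomially bounded integer. This enforces the normalization and preserves the bound on $\epsilon^{-1}$.

The supposed algorithm would solve subset sum in time $T^{2\gamma/k}(N+\log T)^{O(1)}$. Since $2\gamma/k<1$, this contradicts Proposition 3.2. □

The first corollary concerns the choice of test functions in (1). Call a family of periodic functions $\phi_d$, indexed by binary strings $d$, *efficient* if $\|\phi_d\|_{C^2}\le2^{\operatorname{poly}(|d|)}$ and $m$ digits of $D\phi_d(x)$ can be computed from $(d,x,m)$ in polynomial time.

**COROLLARY 3.8.** *Let $n\ge3$. Suppose that an efficient family contains, for every input of Theorem 3.6, a function $\phi_d$ with $|d|\le(s+m)^{O(1)}$ that attains the infimum in* (1) *within $2^{-m}$. Then $\mathrm{PSPACE}=\Sigma_2^p$.*

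*Proof.* Use Proposition 3.5 with $G=4$ and $2^{-m}\le\epsilon$. If $v_*\notin\mathcal R$, some short $d$ gives $\max_xH(e_1+D\phi_d,x)\le2\epsilon$. Otherwise every $d$ gives at least $4\epsilon$.

These cases can be distinguished on a grid whose points have polynomially many bits. Thus nonreachability has the form "there exists $d$ such that every grid point passes a polynomial time test." It is PSPACE-complete by the proof of Theorem 3.6. □

**COROLLARY 3.9.** *Let $n\ge3$, and let $\bar c$ be the effective Hamiltonian of $c(x)|p|$, where the input $c^{-2}$ is a trigonometric polynomial with values in $[1/C,C]$, for a suitable $C=C(n)$. Computing $m$ digits of $\bar c(e_1)$ is PSPACE-hard. Under SETH, accuracy $\epsilon$ cannot be reached in time $\epsilon^{-\gamma}s^{O(1)}$ with $\gamma<n/2-1$.*

*Proof.* Take $c^{-2}=-2V$, with $V$ from Proposition 3.5. Formula (1) also holds for $c(x)|p|$ [GO04, Proposition 2.2], so

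$$\bar c(e_1)^2-1=\inf_\phi\max_x\,2c(x)^2\Big(\tfrac12|e_1+D\phi|^2+V\Big).$$

This is at least $G\epsilon/C$ in one case and at most $C\epsilon$ in the other. Fix $G$ large and repeat the two reductions, omitting the final scaling. □

## 4. A fixed Hamiltonian.

In the previous section the potential depended on the instance. We now fix the Hamiltonian and let $P$ carry the input. The notation of this section is independent of section 3, and constants depend only on the machine. We use period $2\pi$, which does not affect $\bar H$.

### 4.1. Coding a Turing machine.

Let $\mathcal M$ be a deterministic machine with one tape, infinite to the right, with blank symbol $\square$ and initial state $q_0$. We assume that each instruction moves the head and changes the state. The machine accepts by entering a state $h\ne q_0$, which has no instructions, with the head on the first cell. Inputs contain no blanks. These conventions cost only a constant factor in space.

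A configuration is represented by a pair of words. The first is the state followed by the symbols to the left of the head, read outward. The second starts with the scanned symbol and continues to the right. Right and left moves become the rules

$$(qu,av)\to(q'a'u,v),\qquad(qa''u,av)\to(q'u,a''a'v).$$

They preserve total length. Write rule $j$, for $1\le j\le R$, as $(\alpha_j^-u,\beta_j^-v)\to(\alpha_j^+u,\beta_j^+v)$.

Let $\psi_\square(y)=y/2$. For every other symbol or state $a$, let $\psi_a(y)=c_a+\rho y$. Choose the rational numbers $c_a$ and $\rho>0$ so that the intervals $\psi_a([-10,10])$ are disjoint subsets of $(-0.7,-0.6)$. For a word $v$, put $\psi_v=\psi_{v_1}\circ\psi_{v_2}\circ\cdots$. These maps send each of $[-0.7,0.7]$, $[-1,1]$, and $(-0.7,10)$ into itself. Moreover,

$$\psi_v(y)=\psi_\beta(y'),\quad\tfrac12<y<10,\quad|y'|\le1\quad\Longrightarrow\quad\beta\text{ is a prefix of }v. \tag{11}$$

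By induction it suffices to check this when $\beta$ is a single letter. If $v$ is empty, the left side exceeds $1/2$ and equality is impossible. If $v$ starts with $\square$, the left side exceeds $-0.35$, which forces $\beta=\square$. If $v$ starts with $a\ne\square$, the left side lies in $\psi_a([-10,10])$, which forces $\beta=a$.

Define the affine maps $A_j^\pm=\psi_{\alpha_j^\pm}\times\psi_{\beta_j^\pm}$ of the plane. For an input $w$, put

$$l_0=\psi_{q_0}(0.6),\qquad l_h=\psi_h(0.6),\qquad r_w=\psi_w(0),\qquad\sigma_w=\rho^{|w|}.$$

Then $\psi_{w\square^N}(y)=r_w+2^{-N}\sigma_wy$. A small displacement of $r_w$ therefore specifies how much blank tape is available.

**LEMMA 4.1.** *Suppose that $\mathcal M$ does not accept $w$. For each $N\ge0$ there is a smooth $f_N:\mathbb R^2\to[0,1]$, supported in $[-10,10]^2$, with $|Df_N|\le C^{N+|w|+1}$, such that*

1. *$f_N\circ A_j^-=f_N\circ A_j^+$ on the closed unit disc, for every $j$;*
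2. *$f_N(l_h,\cdot)=0$;*
3. *$f_N(l_0,r_w+\sigma)=1$ whenever $1\le2^N\sigma/\sigma_w\le4$.*

*Proof.* Let $\mathcal C$ be the set of pairs obtained from $(q_0,w\square^N)$ by applying rules in either direction. These pairs have total length $N+|w|+1$, so $|\mathcal C|\le C^{N+|w|+1}$. As Post observed [Pos47], a configuration of a deterministic machine leads to $h$ exactly when its successor does. Hence no pair in $\mathcal C$ has state $h$.

Choose a smooth $\zeta$ with values in $[0,1]$, supported in $(\frac12,10)^2$ and equal to $1$ on $[0.6,4]^2$. Define

$$1-f_N=\prod_{(u,v)\in\mathcal C}\big(1-\zeta\circ(\psi_u\times\psi_v)^{-1}\big).$$

The support and gradient bounds and property 3 are immediate. Property 2 follows from (11).

For $|\eta|\le1$, (11) also gives

$$1-f_N(A_j^\pm\eta)=\prod_{(u,v):\,(\alpha_j^\pm u,\,\beta_j^\pm v)\in\mathcal C}\big(1-\zeta((\psi_u\times\psi_v)^{-1}\eta)\big).$$

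The index set is the same for both signs, by the definition of $\mathcal C$. This proves property 1. □

Next we describe the rules by polynomial equations. A point $\xi\in\mathbb R^2$ represents a configuration, and a point $\eta=(\eta',\eta_3)\in\mathbb R^2\times\mathbb R$ represents a step. With $o_j=(0,0,3j)$ and a real parameter $r$, let

$$\begin{aligned}W_j^\pm&=(|\eta-o_j|^2-1)^2+|\xi-A_j^\pm\eta'|^2\qquad(1\le j\le R),\\W_0^-&=|\eta|^2+(\xi_1-l_h)^2,\\W_0^+&=|\eta|^2+(\xi_1-l_0)^2+(\xi_2-r)^2.\end{aligned}$$

The step $\eta=0$ is a reset, leading from acceptance back to the start. Let $Z_j^\pm$ be the zero set of $W_j^\pm$, and let $Z$ be the union of these sets. Put

$$W(\eta,\xi,r)=\prod_{j=0}^RW_j^-W_j^+,\qquad\omega(\eta,\xi)=\frac{\xi_1-l_h}{l_0-l_h}\prod_{j=1}^R\frac{|\eta-o_j|^2-1}{|o_j|^2-1}.$$

Thus $\omega=1$ on $Z_0^+$, and $\omega=0$ on the rest of $Z$.

**LEMMA 4.2.** *Uniformly in $r$, we have $|\omega|\le C(1+\sqrt W)$. If $w$ is not accepted, there are smooth functions $e_N:\mathbb R^3\to[0,1]$, supported in a fixed ball, with $|De_N|\le C^{N+|w|+1}$, such that*

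$$|\omega+e_N(\eta)-f_N(\xi)|\le C^{N+|w|+1}\sqrt{W(\eta,\xi,r_w+\sigma)} \tag{12}$$

*whenever $1\le2^N\sigma/\sigma_w\le4$.*

*Proof.* Projecting $\eta$ onto the unit sphere about $o_j$ shows that $W_j^\pm\ge c\operatorname{dist}(\cdot,Z_j^\pm)^2$. The same bound is obvious for $j=0$.

The sets $Z_j^\pm$ are at mutual distance at least some $2c_0>0$, independent of $r$. For different $j$ they are separated by $\eta$. For equal $j$ they are separated by $\xi_1$, because the state changes. Therefore $W\ge c\operatorname{dist}(\cdot,Z)^2$.

Within distance $c_0$ of $Z$, the variables $\eta$ and $\xi_1$ are bounded, and so are $\omega$ and $D\omega$. Elsewhere every factor of $W$ is at least $c$, and

$$\omega^2\le C\prod_{j=0}^RW_j^-\le CW.$$

This proves the first assertion.

Let $\theta$ be a cutoff equal to $1$ on the closed unit ball and supported in $\{|\eta|<3/2\}$. Put

$$e_N(\eta)=\sum_{j=1}^R\theta(\eta-o_j)f_N(A_j^-\eta').$$

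The three properties in Lemma 4.1 show that $\omega+e_N-f_N$ vanishes on $Z$. Within distance $c_0$ of $Z$, (12) follows from the gradient bounds. Elsewhere it follows from $W\ge c$ and the first assertion. □

### 4.2. Construction of the Hamiltonian.

On $\mathbb T^7$ write $t=x_6$, and set

$$\lambda=\sin^2\frac t2,\qquad\sigma=\sin^2x_7,\qquad\Gamma=6R+2.$$

Where $0<\lambda<1$, define

$$\eta=\frac\Gamma\lambda(\sin x_1,\sin x_2,\sin x_3),\qquad\xi=\frac\Gamma{1-\lambda}(\sin x_4,\sin x_5). \tag{13}$$

All values of $\eta$ are squeezed together at $t=0$, and all values of $\xi$ at $t=\pi$. A continuous curve can therefore change them alternately.

Let $J=\prod_{i=1}^5\cos^2x_i$, and define a vector field $B$ by

$$\begin{aligned}B_i&=J(1-\lambda)\lambda_t\tan x_i\quad(i=1,2,3),&B_6&=J\lambda(1-\lambda),\\B_i&=-J\lambda\lambda_t\tan x_i\quad(i=4,5),&B_7&=0.\end{aligned}$$

Its components are trigonometric polynomials, and differentiation gives

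$$B\cdot D\eta=0,\qquad B\cdot D\xi=0,\qquad B\cdot D\sigma=0. \tag{14}$$

Choose an integer $d$ exceeding the degrees of $W$ and $\omega$, and put $\mu=\lambda^d(1-\lambda)^d$. Let $\Theta$ be the polynomial in $\lambda$ with $\Theta(0)=0$, $\Theta(1)=1$, and derivative proportional to $\mu$. Then $|B\cdot D\Theta|\le C\mu$. Define

$$U=-\kappa\,\sigma^{5k}(B\cdot D\Theta)\,\omega-\mu\,W(\eta,\xi,r_w+\sigma)-\sigma^{8k},\qquad\kappa=\kappa_0\sigma_w^{8k}. \tag{15}$$

The integer $k$ and the rational number $\kappa_0\in(0,\frac12]$ will be chosen below, depending only on $\mathcal M$.

The first term in (15) rewards the reset, and the second penalizes illegal steps. The third will exceed any gain from breaking the rules, while being smaller than the gain from an accepting computation when $\sigma$ is small.

The factor $\mu$ clears the denominators in (13), and $W$ is quadratic in $r$. Hence

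$$U=U_0+r_wU_1+r_w^2U_2+\kappa U_3,$$

where the $U_i$ are trigonometric polynomials with rational coefficients that do not depend on $w$. On $\mathbb T^{10}$ define the Hamiltonian (2) and the input vector by

$$b=(B,U_1,U_2,U_3),\qquad V=U_0,\qquad P_w=(0,\dots,0,r_w,r_w^2,\kappa). \tag{16}$$

The vector $P_w$ is rational, has norm at most $1$, and is computable from $w$ in polynomial time.

### 4.3. The effective Hamiltonian.

**THEOREM 4.3.** *For every machine $\mathcal M$ as above, $k$ and $\kappa_0$ can be chosen so that the Hamiltonian* (16) *has the following properties. If $\mathcal M$ does not accept $w$, then*

$$\bar H(P_w)=\tfrac12|P_w|^2.$$

*If $\mathcal M$ accepts $w$ using at most $N$ cells, where $N>|w|$, then*

$$\bar H(P_w)\ge\tfrac12|P_w|^2+2^{-CN}.$$

*Proof.* 1. The Hamiltonian does not depend on $x_8,x_9,x_{10}$. By convexity, averaging $\phi$ over these variables does not increase the maximum in (1). Thus $\bar H(P_w)=\frac12|P_w|^2+E_w$, where

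$$E_w=\inf_{\phi\in C^1(\mathbb T^7)}\max_x\Big(\tfrac12|D\phi|^2+B\cdot D\phi+U\Big).$$

This is an effective Hamiltonian on $\mathbb T^7$, evaluated at $0$. Both $B$ and $U$ vanish at the origin, so the constant curve in (3) gives $E_w\ge0$.

2. Suppose that $w$ is not accepted. Put

$$\Phi_N=\Theta\,e_N(\eta)+(1-\Theta)f_N(\xi).$$

On the support of $e_N(\eta)$ we have $|D\eta|\le C/\lambda$, while $\Theta=O(\lambda^{d+1})$. The corresponding statements hold for the second term near $\lambda=1$. So $\Phi_N$ extends to a $C^1$ function on $\mathbb T^7$, with

$$0\le\Phi_N\le1,\qquad|D\Phi_N|\le C_1^{N+|w|+1}.$$

Take $C_1\ge2$ large enough to serve in (12) as well. It does not depend on $k$ or $\kappa_0$. Now fix $k$ with $2^{k-1}\ge C_1$.

Choose a smooth $\chi\ge0$ supported in $[1,4]$, with $\sum_{N\in\mathbb Z}\chi(2^Ny)=1$ for $y>0$. Let $\chi_N(\sigma)=\chi(2^N\sigma/\sigma_w)$. Then $|\chi_N'|\le C/\sigma$, at most two of the $\chi_N$ are nonzero at any point, and $\sum_{N\ge0}\chi_N=1$ for $0<\sigma\le\sigma_w$. On the support of $\chi_N$, for $N\ge0$, we have $\sigma\le4\cdot2^{-N-|w|}$, and therefore

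$$C_1^{N+|w|+1}\le C\sigma^{1-k}. \tag{17}$$

Define

$$\phi=-\kappa\,\sigma^{5k}\sum_{N\ge0}\chi_N(\sigma)\Phi_N.$$

By (17), $|D\phi|\le C\kappa\sigma^{4k}$, and $\phi$ extends by zero to a $C^1$ function across $\{\sigma=0\}$.

By (14), $B\cdot D\Phi_N=(B\cdot D\Theta)(e_N-f_N)$. On the dense set where $0<\lambda<1$ and $\sigma>0$, it follows that

$$B\cdot D\phi+U=-\kappa\sigma^{5k}(B\cdot D\Theta)\,\Omega-\mu W-\sigma^{8k},$$

where

$$\Omega=\sum_{N\ge0}\chi_N\,(\omega+e_N-f_N)+\Big(1-\sum_{N\ge0}\chi_N\Big)\omega.$$

Lemma 4.2 and (17) give $|\Omega|\le C\sigma^{-k}\sqrt W+C\mathbf 1_{\{\sigma\ge\sigma_w\}}$. Consequently

$$\begin{aligned}\tfrac12|D\phi|^2+B\cdot D\phi+U&\le C\kappa^2\sigma^{8k}+\mu\big(C\kappa\sigma^{4k}\sqrt W-W\big)+C\kappa\mathbf 1_{\{\sigma\ge\sigma_w\}}-\sigma^{8k}\\&\le(C\kappa_0^2+C\kappa_0-1)\,\sigma^{8k}.\end{aligned}$$

Fix $\kappa_0$ so small that the last coefficient is negative. By continuity the inequality holds everywhere, and so $E_w=0$.

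3. Suppose that $w$ is accepted in $M-1$ steps, using at most $N>|w|$ cells. No configuration repeats, so $M\le C^N$. Fix $x_7$ so that

$$0<y:=2^N\sigma/\sigma_w\le\tfrac12.$$

Let $(u_i,v_i)$, $0\le i<M$, be the run starting from $(q_0,w\square^N)$, and put $\xi^i=(\psi_{u_i}(0.6),\psi_{v_i}(y))$.

If step $i$ uses rule $j$, then $\xi^{i-1}=A_j^-\eta'$ and $\xi^i=A_j^+\eta'$ for some $\eta'\in[-0.7,0.7]^2$. This point lies in the unit disc, so it lifts to a point $\eta^i$ on the unit sphere about $o_j$. Thus

$$(\eta^i,\xi^{i-1})\in Z_j^-,\qquad(\eta^i,\xi^i)\in Z_j^+.$$

We have $\xi^{M-1}_1=l_h$ and $\xi^0=(l_0,r_w+\sigma)$. The same inclusions therefore hold for $i=M$ and $j=0$, with $\eta^M=0$ and $\xi^M=\xi^0$.

For $0\le t\le2\pi M$, set $\eta=\eta^i$ when $2\pi(i-1)<t<2\pi i$, and $\xi=\xi^i$ when $|t-2\pi i|<\pi$. Solve (13) for $x_1,\dots,x_5\in[-\pi/6,\pi/6]$, which the choice of $\Gamma$ permits. The jumps of $\eta$ occur where $\lambda=0$, and those of $\xi$ where $\lambda=1$. We obtain a closed Lipschitz curve $x(t)$ with $|dx/dt|\le C$.

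Along this curve $W=0$. Also $\omega=0$, except on the last half turn, where $\omega=1$ and $\Theta$ decreases from $1$ to $0$. By (14), $B=B_6\,dx/dt$, and $B_6\ge c\sin^2t$.

Traverse the curve with speed $\dot t=B_6+\sigma^{4k}$. Then $|\dot x-B|\le C\sigma^{4k}$, and the period is at most

$$M\int_0^{2\pi}\frac{dt}{c\sin^2t+\sigma^{4k}}\le CM\sigma^{-2k}.$$

The first term of (15) contributes only on the last half turn, where its time integral is

$$\kappa\sigma^{5k}\int|\Theta_t|\,\frac{B_6}{B_6+\sigma^{4k}}\,dt\ge c\kappa\sigma^{5k}.$$

Formula (3) now gives

$$E_w\ge\frac{c\kappa}M\,\sigma^{7k}-C\sigma^{8k}.$$

Both $\kappa/M$ and $\sigma_w$ are at least $C^{-N}$. For a large constant $C_2$, the choice $\sigma=2^{-C_2N}$ is therefore admissible and gives $E_w\ge\sigma^{8k}$. □

**COROLLARY 4.4.** *There is a fixed Hamiltonian $H=\frac12|p|^2+b(x)\cdot p+V(x)$ on $\mathbb T^{10}$, where $b$ and $V$ are trigonometric polynomials with rational coefficients, such that for rational $P$ with $|P|\le1$,*

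1. *computing $m$ digits of $\bar H(P)$ is PSPACE-complete;*
2. *it is undecidable whether $\bar H(P)=\frac12|P|^2$.*

*Proof.* Apply Theorem 4.3 to a universal machine that simulates each fixed machine with a constant factor of overhead in space. Its acceptance problem is undecidable, which gives the second assertion.

Every language in PSPACE reduces in polynomial time to inputs $w$ that, if accepted, are accepted within a known polynomial number $N$ of cells. Computing $\lceil CN\rceil+2$ digits of $\bar H(P_w)$ then decides acceptance. Proposition 2.2 supplies the upper bound. □
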